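# Correctness of the Encoding of Predicate Subtyping in the λΠ-Calculus Modulo Theory, Without Subject Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** PVS-Cert is a type system with predicate subtypes and proof irrelevant pairs. Hondet and Blanqui translated it into the λΠ-calculus modulo theory and showed that the translation preserves typing. We give a simpler proof of this theorem for the same systems and the same translation, up to the correction of three misprints. A grammar with two classes of terms determines the translation and is stable under reduction. This makes subject reduction, uniqueness of types and rewriting modulo proof irrelevance unnecessary.

## 1 Introduction

To recheck a formal development in a logical framework, one needs a translation that sends well typed terms to well typed terms. Hondet and Blanqui [11] provide one for PVS-Cert, Gilbert's calculus of certificates for the predicate subtyping of PVS [9]. Its target is λΠ/≡, the λΠ-calculus modulo theory, which underlies Dedukti. Their main theorem is

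$$\Gamma\vdash M:T\quad\Longrightarrow\quad [\![\Gamma]\!]\vdash [M]:[\![T]\!].$$

The difficulty is the conversion rule. The translation of a product depends on the sorts of its components, so it is defined in [11] only on typable terms. Conversions, however, may pass through untypable terms. The original proof therefore rebuilds each conversion from typed steps. It postpones proof irrelevance steps, obtains confluence modulo these steps, proves subject reduction for β and for the projection, and splits the remaining proof irrelevance steps into typed ones. It also uses uniqueness of types to show that the translation is a function.

None of these results is needed. The translation only has to know whether a term is a *set*, such as $\mathit{Prop}$ or a predicate subtype, or an *object*, such as an element, a proposition or a proof. Functions of PVS-Cert neither take nor return sets, so a grammar can make this distinction. Every redex in the grammar is an object and contracts to an object. Hence reduction is preserved by the translation, whether or not the terms are typable. Membership in the grammar is checked within the induction that proves the theorem.

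We rely on two standard results: the confluence of orthogonal rewrite systems, which [11] also uses, and the fact that the type in a derivable judgement is a sort or is typed by a sort. No lemma of [11] is assumed. The misprints that we correct in its definitions are listed in Remark 4.

#### Related work

The encoding extends that of pure type systems by Cousineau and Dowek [5], whose sort-indexed presentation we follow. Hondet's thesis [10] develops it towards implicit subtyping. We have not consulted the text of that thesis, and our comparisons are with the proof in [11], the simplest that we know.

Sorting well typed terms into syntactic levels is a classical idea, found in Barendregt [1] and, for higher-order logic, in Geuvers [8]. Gilbert [9] stratifies PVS-Cert itself, separating types, expressions and proofs. Our grammar is a coarser classification of this kind. What we contribute is its use in place of typability throughout the correctness proof.

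The auxiliary symbol $\mathsf{pair}^\dagger$ comes from [11], where it serves to implement the target theory by rewriting; see also [3]. We use it in the source as well.

Other encodings deal differently with the dependence on sorts. Felicissimo [6] annotates the source syntax. Felicissimo and Winterhalter [7] state soundness through an inverse translation. Blanqui and Vaishnav [4] parametrise their translation by a choice of sorts. Here the source syntax and the statement are left as they are.

#### Outline

Section 2 presents PVS-Cert and the grammar. Section 3 gives the target theory and the translation. Section 4 proves correctness, and Section 5 transfers it to the rewrite system used for type checking.

## 2 PVS-Cert: A System of Sets and Objects

### 2.1 Type Systems Modulo

Both calculi are type systems modulo [2]. Such a system has sorts $s$, axioms $\mathcal A$, product rules $\mathcal P$, a signature and equations. Its terms, taken up to renaming of bound variables, are

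$$M,N,T,U ::= s\mid x\mid M\,N\mid \lambda x{:}T.M\mid \Pi x{:}T.U\mid f(\vec M).$$

Each symbol $f$ has a fixed arity and a declaration $\vec x:\vec T\vdash f(\vec x):U:s$. We write $T\to U$ for a non-dependent product. Conversion $\equiv$ is the least congruence on all terms that contains the instances of the equations and of

$$(\lambda x{:}T.M)\,N=M\{x\mapsto N\}.\tag{β}$$

The typing rules are as follows. In (sig), $f$ is declared as above and $\theta=\{\vec x\mapsto\vec M\}$.

| Rule | Premises | Conclusion |
|---|---|---|
| empty | | $\varnothing\vdash WF$ |
| decl | $\Gamma\vdash T:s$; $x\notin\Gamma$ | $\Gamma,x{:}T\vdash WF$ |
| var | $\Gamma\vdash WF$; $x{:}T\in\Gamma$ | $\Gamma\vdash x:T$ |
| sort | $\Gamma\vdash WF$; $(s_1,s_2)\in\mathcal A$ | $\Gamma\vdash s_1:s_2$ |
| prod | $\Gamma\vdash T:s_1$; $\Gamma,x{:}T\vdash U:s_2$; $(s_1,s_2,s_3)\in\mathcal P$ | $\Gamma\vdash\Pi x{:}T.U:s_3$ |
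| abst | $\Gamma\vdash\Pi x{:}T.U:s$; $\Gamma,x{:}T\vdash M:U$ | $\Gamma\vdash\lambda x{:}T.M:\Pi x{:}T.U$ |
| app | $\Gamma\vdash M:\Pi x{:}T.U$; $\Gamma\vdash N:T$ | $\Gamma\vdash M\,N:U\{x\mapsto N\}$ |
| conv | $\Gamma\vdash M:U$; $\Gamma\vdash T:s$; $T\equiv U$ | $\Gamma\vdash M:T$ |
| sig | $\Gamma\vdash WF$; $\vec x:\vec T\vdash U:s$; $\Gamma\vdash M_i:T_i\theta$ for all $i$ | $\Gamma\vdash f(\vec M):U\theta$ |

The premise $\Gamma\vdash WF$ of (sig) is omitted in [11]. It is redundant in the source, where every symbol has an argument. In the target it can only remove derivations. Our theorem therefore also holds without it.

Two elementary properties hold in all such systems ([2]; compare [1, §5.2] and [3, Lemma 2.2]).

* **Inversion.** A derivation of $\Gamma\vdash M:T$ ends with the rule for the head constructor of $M$, followed by zero or more uses of (conv).
* **Validity.** If $\Gamma\vdash M:T$, then $\Gamma\vdash WF$, and either $T$ is a sort or $\Gamma\vdash T:s$ for some sort $s$.

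Inversion is read off the rules. Validity follows by induction from the usual weakening and substitution lemmas. Neither depends on any property of reduction.

### 2.2 Predicate Subtypes and Proof Irrelevant Pairs

PVS-Cert has sorts $\mathit{Prop}$, $\mathit{Type}$ and $\mathit{Kind}$, with axioms $\mathit{Prop}:\mathit{Type}$ and $\mathit{Type}:\mathit{Kind}$. Its product rules are the triples $(r,s,s)$ with $r,s\in\{\mathit{Prop},\mathit{Type}\}$ and $(r,s)\ne(\mathit{Prop},\mathit{Type})$. With $\Theta=(a:\mathit{Type},\ p:a\to\mathit{Prop})$, its signature is

$$\begin{aligned}
\Theta&\vdash\mathsf{psub}(a,p):\mathit{Type}:\mathit{Kind}\\
\Theta,\ m:a,\ h:p\,m&\vdash\mathsf{pair}(a,p,m,h):\mathsf{psub}(a,p):\mathit{Type}\\
\Theta,\ m:\mathsf{psub}(a,p)&\vdash\mathsf{fst}(a,p,m):a:\mathit{Type}\\
\Theta,\ m:\mathsf{psub}(a,p)&\vdash\mathsf{snd}(a,p,m):p\;\mathsf{fst}(a,p,m):\mathit{Prop}.
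\end{aligned}$$

Its equations are

$$\mathsf{pair}(a,p,m,h)=\mathsf{pair}(a,p,m,h'),\qquad \mathsf{fst}(a,p,\mathsf{pair}(a',p',m,h))=m.\tag{1}$$

To orient them, we use *extended terms*, which may contain an additional ternary symbol $\mathsf{pair}^\dagger$. This symbol never occurs in the judgements of either calculus. Let $\hookrightarrow$ be the closure under contexts and substitution of

$$\begin{aligned}
(\lambda x{:}T.M)\,N&\hookrightarrow M\{x\mapsto N\}\\
\mathsf{pair}(a,p,m,h)&\hookrightarrow\mathsf{pair}^\dagger(a,p,m)\\
\mathsf{fst}(a,p,\mathsf{pair}^\dagger(a',p',m))&\hookrightarrow m.
\end{aligned}\tag{2}$$

We use the following theorem [12]: a combinatory reduction system that is *orthogonal*, meaning left-linear and non-overlapping, is confluent.

**Lemma 1 (Conversion in PVS-Cert).** *Two terms of PVS-Cert are convertible if and only if they have a common reduct among the extended terms.*

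*Proof.* The left-hand sides of (2) are linear and have distinct heads. Below their roots they contain only the constructors $\lambda$ and $\mathsf{pair}^\dagger$, which head no rule. So (2) is orthogonal, hence confluent, and having a common reduct is a congruence. This congruence contains all instances of (β) and (1), so it contains $\equiv$.

Conversely, replace every $\mathsf{pair}^\dagger(a,p,m)$ recursively by $\mathsf{pair}(a,p,m,m)$. The last argument need not be a proof, since conversion is untyped. The replacement fixes ordinary terms, commutes with substitution, and turns each rule of (2) into an instance of (β) or (1). It therefore turns reductions into conversions. ∎

### 2.3 Sets and Objects

Fix a finite set $\mathcal X$ of variables, intended to be those of type $\mathit{Type}$. Bound variables are always chosen outside $\mathcal X$. With $X\in\mathcal X$ and $x\notin\mathcal X$, define the following extended terms:

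$$\begin{array}{lrcl}
\text{sets}&A,B&::=&X\mid\mathit{Prop}\mid\mathsf{psub}(A,t)\mid\Pi x{:}A.B\\
\text{objects}&t,u&::=&x\mid t\,u\mid\lambda x{:}E.t\mid\Pi x{:}E.t\mid g(A,\vec t\,)\\
\text{expressions}&E,F&::=&A\mid t
\end{array}$$

Here $g$ is $\mathsf{pair}$, $\mathsf{pair}^\dagger$, $\mathsf{fst}$ or $\mathsf{snd}$, with the right number of arguments.

No term is both a set and an object: for a product the codomain decides, and otherwise the root does. A term is *stratified* if it is a set, an object, $\mathit{Type}$ or $\mathit{Kind}$. These four disjoint possibilities are the *classes*. Put

$$\sigma(A)=\mathit{Type},\qquad\sigma(t)=\mathit{Prop}.$$

We shall see that if an expression $E$ is typed by a sort, that sort is $\sigma(E)$. For every expression $\Pi x{:}E.F$, the triple $(\sigma E,\sigma F,\sigma F)$ is a product rule and $\sigma(\Pi x{:}E.F)=\sigma F$.

## 3 The Encoding in λΠ/≡

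### 3.1 Signature and Equations

The target has sorts $\mathtt{TYPE}$ and $\mathtt{KIND}$, the axiom $\mathtt{TYPE}:\mathtt{KIND}$, and the product rules $(\mathtt{TYPE},s,s)$ for both sorts $s$. The symbols for simple type theory are

$$\begin{aligned}
&\vdash\mathsf{Univ}_s:\mathtt{TYPE}:\mathtt{KIND}&&s\in\{\mathit{Prop},\mathit{Type},\mathit{Kind}\}\\
&\vdash\mathsf{prop}:\mathsf{Univ}_{\mathit{Type}}:\mathtt{TYPE}\\
&\vdash\mathsf{type}:\mathsf{Univ}_{\mathit{Kind}}:\mathtt{TYPE}\\
a:\mathsf{Univ}_s&\vdash\varepsilon_s(a):\mathtt{TYPE}:\mathtt{KIND}&&s\in\{\mathit{Prop},\mathit{Type}\}\\
a:\mathsf{Univ}_r,\ b:\varepsilon_r(a)\to\mathsf{Univ}_s&\vdash\pi_{r,s}(a,b):\mathsf{Univ}_s:\mathtt{TYPE}&&(r,s,s)\text{ a source rule.}
\end{aligned}$$

In [11], the $\mathsf{Univ}_s$ bear the names of the sorts, and the three $\pi_{r,s}$ are the dependent arrow, the universal quantifier and the dependent implication. As there, we write $\mathsf{El}$ for $\varepsilon_{\mathit{Type}}$ and $\mathsf{Prf}$ for $\varepsilon_{\mathit{Prop}}$.

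The symbols for predicate subtyping keep their source names. With $\Theta'=(a:\mathsf{Univ}_{\mathit{Type}},\ p:\mathsf{El}(a)\to\mathsf{Univ}_{\mathit{Prop}})$, they are

$$\begin{aligned}
\Theta'&\vdash\mathsf{psub}(a,p):\mathsf{Univ}_{\mathit{Type}}:\mathtt{TYPE}\\
\Theta',\ m:\mathsf{El}(a),\ h:\mathsf{Prf}(p\,m)&\vdash\mathsf{pair}(a,p,m,h):\mathsf{El}(\mathsf{psub}(a,p)):\mathtt{TYPE}\\
\Theta',\ m:\mathsf{El}(\mathsf{psub}(a,p))&\vdash\mathsf{fst}(a,p,m):\mathsf{El}(a):\mathtt{TYPE}\\
\Theta',\ m:\mathsf{El}(\mathsf{psub}(a,p))&\vdash\mathsf{snd}(a,p,m):\mathsf{Prf}(p\;\mathsf{fst}(a,p,m)):\mathtt{TYPE}.
\end{aligned}$$

For each declaration, the premise $\vec x:\vec T\vdash U:s$ of (sig) is derived directly from the preceding declarations, without conversion.

The equations are (1) together with

$$\mathsf{El}(\mathsf{prop})=\mathsf{Univ}_{\mathit{Prop}},\qquad \varepsilon_s(\pi_{r,s}(a,b))=\Pi x{:}\varepsilon_r(a).\,\varepsilon_s(b\,x).\tag{3}$$

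On extended target terms, $\hookrightarrow$ is generated by (2) and by (3) read from left to right.

**Lemma 2 (Conversion in the encoding).** *Two target terms are convertible if and only if they have a common reduct among the extended terms. In particular, $\Pi x{:}C.D\equiv\Pi x{:}C'.D'$ implies $D\equiv D'$.*

*Proof.* The new left-hand sides are linear and pairwise non-unifiable. Their heads $\varepsilon_s$ occur in left-hand sides only at the root, and $\mathsf{prop}$ and $\pi_{r,s}$ head no rule. The system is thus still orthogonal, and the proof of Lemma 1 applies with (3) added to both the equations and the rules. The last assertion holds because a product reduces only inside its components. ∎

### 3.2 Translation of Stratified Terms

**Definition 3 (Translation).** The term translation $[\cdot]$ and the type translation $[\![\cdot]\!]$ are defined by recursion on the grammar. Variables translate to themselves under $[\cdot]$, and

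$$\begin{gathered}
{}[\mathit{Prop}]=\mathsf{prop},\qquad[\mathit{Type}]=\mathsf{type},\qquad[f(E_1,\dots,E_n)]=f([E_1],\dots,[E_n]),\\
{}[t\,u]=[t]\,[u],\qquad[\lambda x{:}E.t]=\lambda x{:}[\![E]\!].[t],\\
{}[\Pi x{:}E.F]=\pi_{\sigma E,\sigma F}\big([E],\ \lambda x{:}[\![E]\!].[F]\big),\\
{}[\![E]\!]=\varepsilon_{\sigma E}([E]),\qquad[\![\mathit{Type}]\!]=\mathsf{Univ}_{\mathit{Type}},\qquad[\![\mathit{Kind}]\!]=\mathsf{Univ}_{\mathit{Kind}}.
\end{gathered}$$

The context $[\![\Gamma]\!]$ is obtained by applying $[\![\cdot]\!]$ to each type in $\Gamma$.

The translation of [11], which we call the *typed translation*, has the same clauses with one difference. In place of $\sigma E$, it uses a sort $s\in\{\mathit{Prop},\mathit{Type}\}$ such that $E:s$ is derivable in the current context. Theorem 9 shows that the two translations agree on derivable judgements.

**Remark 4.** We have corrected three misprints in [11].

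1. Its figure annotates a translated abstraction with $\mathsf{El}([E])$, even when $E$ is a proposition. Its proofs use $[\![E]\!]$, as we do.
2. It declares the three $\pi_{r,s}$ with final sort $\mathtt{KIND}$, although their result types have sort $\mathtt{TYPE}$.
3. It declares the source symbol $\mathsf{snd}$ with final sort $\mathit{Type}$ instead of $\mathit{Prop}$. This sort plays no part in our proof.

**Example 5.** Let $\mathcal X=\{X\}$. Without knowing the type of $q$, we compute

$$[\Pi x{:}X.\,q\,x]=\pi_{\mathit{Type},\mathit{Prop}}(X,\ \lambda x{:}\mathsf{El}(X).\,q\,x).$$

The term $(\lambda y{:}\mathit{Type}.\,y\to y)\,X$ is not stratified, although it reduces to the set $X\to X$. Conversions can therefore leave the grammar, which is why we use Lemma 1 to replace them by reductions.

## 4 Correctness of the Translation

**Lemma 6 (Substitution).** *Let $E$ be an expression, $u$ an object and $x\notin\mathcal X$. Then $E\{x\mapsto u\}$ is an expression of the same class as $E$, and*

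$$[E\{x\mapsto u\}]=[E]\{x\mapsto[u]\},\qquad[\![E\{x\mapsto u\}]\!]=[\![E]\!]\{x\mapsto[u]\}.$$

*Proof.* By induction on $E$. The object $x$ is replaced by an object. Every other node therefore keeps its production in the grammar, its value of $\sigma$ and its clause in Definition 3. ∎

**Lemma 7 (Reduction and conversion).**

1. *If $E$ is an expression and $E\hookrightarrow E'$, then $E'$ is an expression of the same class, $[E]\hookrightarrow^*[E']$ and $[\![E]\!]\hookrightarrow^*[\![E']\!]$.*
2. *If $T$ and $U$ are convertible stratified terms of PVS-Cert, then they have the same class and $[\![T]\!]\equiv[\![U]\!]$.*

*Proof.* For the first item, we use induction on $E$. The assertion on $[\![\cdot]\!]$ follows from the other two. By the grammar, a step at the root is one of

$$\begin{gathered}
(\lambda x{:}F.t)\,u\hookrightarrow t\{x\mapsto u\},\qquad \mathsf{pair}(A,p,t,u)\hookrightarrow\mathsf{pair}^\dagger(A,p,t),\\
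\mathsf{fst}(A,p,\mathsf{pair}^\dagger(B,q,t))\hookrightarrow t,
\end{gathered}$$

where $p,q,t,u$ are objects. In each case both sides are objects, and their translations are related by the same rule. For β, this uses Lemma 6.

A step below the root preserves the class of the immediate subterm in which it occurs, by the induction hypothesis. So $E$ and $E'$ are built by the same production and translated by the same clause. It remains to reduce each copy of the translation of that subterm.

For the second item, Lemma 1 gives a common reduct $V$ of $T$ and $U$. The sorts $\mathit{Type}$ and $\mathit{Kind}$ are irreducible. By the first item, $V$ therefore has the class of both $T$ and $U$, and $[\![V]\!]$ is a common reduct of $[\![T]\!]$ and $[\![U]\!]$. These last two terms do not contain $\mathsf{pair}^\dagger$, so Lemma 2 applies. ∎

We turn to typing. Let $\Delta$ be a well formed target context and $r,s\in\{\mathit{Prop},\mathit{Type}\}$. We use two immediate consequences of the signature without further mention.

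* All three universes have type $\mathtt{TYPE}$ in $\Delta$. If $\Delta\vdash a:\mathsf{Univ}_r$, then so do $\varepsilon_r(a)$ and $\varepsilon_r(a)\to\mathsf{Univ}_s$.
* The types $[\![s]\!]$ and $\mathsf{Univ}_s$ have the same inhabitants in $\Delta$, since they are convertible and both have type $\mathtt{TYPE}$.

The next lemma supplies the typing premise needed to convert to a product, a point left implicit in the application case of [11].

**Lemma 8 (Products).** *For every expression $\Pi x{:}E.F$,*

$$[\![\Pi x{:}E.F]\!]\equiv\Pi x{:}[\![E]\!].[\![F]\!].$$

*If the left-hand side is typable in $\Delta$, then the right-hand side has type $\mathtt{TYPE}$ in $\Delta$.*

*Proof.* Put $r=\sigma E$, $s=\sigma F$ and $b=\lambda x{:}[\![E]\!].[F]$. The left-hand side is $\varepsilon_s(\pi_{r,s}([E],b))$, and the conversion is (3) followed by (β).

Suppose that it is typable. Inverting (sig) twice gives $\Delta\vdash[E]:\mathsf{Univ}_r$ and $\Delta\vdash b:[\![E]\!]\to\mathsf{Univ}_s$. Inverting (abst) gives $\Delta,x{:}[\![E]\!]\vdash[F]:C$ for some $C$ with $\Pi x{:}[\![E]\!].C\equiv[\![E]\!]\to\mathsf{Univ}_s$. By Lemma 2, $C\equiv\mathsf{Univ}_s$, so $[F]$ has type $\mathsf{Univ}_s$ by (conv). Thus $[\![E]\!]$ and $[\![F]\!]$ have type $\mathtt{TYPE}$ in their respective contexts, and (prod) concludes. ∎

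**Theorem 9 (Correctness).** *Let $\Gamma$ be a context of PVS-Cert, and let $\mathcal X$ be the set of variables that it declares with type $\mathit{Type}$.*

* *If $\Gamma\vdash WF$, then $[\![\Gamma]\!]\vdash WF$ in λΠ/≡.*
* *If $\Gamma\vdash M:T$, then $[\![\Gamma]\!]\vdash[M]:[\![T]\!]$ in λΠ/≡.*

*In both cases the translations are defined and coincide with the typed translations.*

*Proof.* Keep $\mathcal X$ fixed. Call a context *adapted* if each of its declarations $x{:}T$ satisfies $x\in\mathcal X\Leftrightarrow T=\mathit{Type}$. The context of the statement is adapted, since a well formed context declares no variable twice. Adapted contexts are closed under taking prefixes, and under adding $x{:}E$ with $x\notin\mathcal X$ and $E$ an expression.

We prove the following for every derivable judgement whose context $\Gamma$ is adapted.

* **(a)** Each type in $\Gamma$ is $\mathit{Type}$ or an expression, and $[\![\Gamma]\!]\vdash WF$.
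* **(b)** If the judgement is $\Gamma\vdash M:T$, then $M:T$ has one of the three *shapes*
$$\mathit{Type}:\mathit{Kind},\qquad\text{set}:\mathit{Type},\qquad\text{object}:\text{expression},$$
and $[\![\Gamma]\!]\vdash[M]:[\![T]\!]$.

Write $\Delta=[\![\Gamma]\!]$. For a judgement $\Gamma\vdash T:s$, inspection of the three shapes shows that (a) and (b) imply:

* **(c)** Either $T=\mathit{Type}$ and $s=\mathit{Kind}$, or $T$ is an expression with $\sigma T=s$ and $\Delta\vdash[T]:\mathsf{Univ}_s$. In both cases $\Delta\vdash[\![T]\!]:\mathtt{TYPE}$.

We argue by induction on the derivation, with the variables bound by (prod) and (abst) chosen outside $\mathcal X$. Except for (empty) and (decl), assertion (a) is inherited from the first premise. The notation is that of Section 2.1.

**empty.** The empty context translates to itself.

**decl.** Apply (c) to the premise, then (decl) in the target.

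**var.** Use (a). If $T=\mathit{Type}$, the variable is in $\mathcal X$ and is a set. Otherwise $T$ is an expression and the variable is an object. In both cases $x{:}[\![T]\!]\in\Delta$, and (var) applies.

**sort.** Both axioms have one of the shapes. They translate to $\mathsf{prop}:\mathsf{Univ}_{\mathit{Type}}$ and $\mathsf{type}:\mathsf{Univ}_{\mathit{Kind}}$, which hold by (sig).

**prod.** Let $(r,s,s)$ be the product rule, so that neither $r$ nor $s$ is $\mathit{Kind}$. By (c), $T$ is an expression with $\sigma T=r$ and $\Delta\vdash[T]:\mathsf{Univ}_r$. Hence $\Gamma,x{:}T$ is adapted. By (c) again, $U$ is an expression with $\sigma U=s$ and $\Delta,x{:}[\![T]\!]\vdash[U]:\mathsf{Univ}_s$.

If $s=\mathit{Type}$, then $r=\mathit{Type}$ and the product is a set. If $s=\mathit{Prop}$, it is an object. This gives the shape. Rules (abst) and (sig) give $\pi_{r,s}([T],\lambda x{:}[\![T]\!].[U])$ the type $\mathsf{Univ}_s$, and hence the type $[\![s]\!]$.

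**abst.** By (c), $\Pi x{:}T.U$ is an expression and $\Delta\vdash[\![\Pi x{:}T.U]\!]:\mathtt{TYPE}$. So $T$ and $U$ are expressions, and $\Gamma,x{:}T$ is adapted. By (b) for the second premise, $M$ is an object and $\Delta,x{:}[\![T]\!]\vdash[M]:[\![U]\!]$. Thus $\lambda x{:}T.M$ is an object. By Lemma 8 and (abst), its translation has type $\Pi x{:}[\![T]\!].[\![U]\!]$, which (conv) changes to $[\![\Pi x{:}T.U]\!]$.

**app.** By (b), $M$ is an object and $\Pi x{:}T.U$ is an expression. So $T$ and $U$ are expressions, and $N$ is an object by (b) for the second premise. Then $M\,N$ is an object, and $U\{x\mapsto N\}$ is an expression by Lemma 6.

We have $\Delta\vdash[M]:[\![\Pi x{:}T.U]\!]$. This type is not a sort, so it is typable by validity. Lemma 8 and (conv) give $\Delta\vdash[M]:\Pi x{:}[\![T]\!].[\![U]\!]$. Since $\Delta\vdash[N]:[\![T]\!]$, rule (app) gives $[M]\,[N]$ the type $[\![U]\!]\{x\mapsto[N]\}$. By Lemma 6, this is $[\![U\{x\mapsto N\}]\!]$.

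**conv.** By (b) and (c), $U$ and $T$ are stratified, $\Delta\vdash[M]:[\![U]\!]$ and $\Delta\vdash[\![T]\!]:\mathtt{TYPE}$. By Lemma 7, $T$ has the class of $U$, so the shape is preserved, and $[\![T]\!]\equiv[\![U]\!]$. Apply (conv).

**sig.** The first argument has type $\mathit{Type}$, so it is a set $A$ and $\Delta\vdash[A]:\mathsf{Univ}_{\mathit{Type}}$. The second has type $A\to\mathit{Prop}$, so it is an object $p$. By Lemma 8 and (3),

$$[\![A\to\mathit{Prop}]\!]\equiv\mathsf{El}([A])\to\mathsf{Univ}_{\mathit{Prop}},$$

and (conv) gives $[p]$ the latter type.

The remaining arguments, if any, are $m:A$ and $h:p\,m$, or else $m:\mathsf{psub}(A,p)$. Taken in order, their types are expressions, so they are objects. The conclusion thus has the second shape for $\mathsf{psub}$ and the third for the other symbols. By Definition 3, the translated types of these remaining arguments, and of the result, are exactly the corresponding instances of the target declaration. Apply (sig).

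This ends the induction. It remains to compare the two translations. Wherever the typed translation asks for a sort of an expression $E$, one exists: by (decl) for the types in $\Gamma$, by validity or (sort) for $T$, and by inversion for the components of products and the domains of abstractions. The current context is a prefix of $\Gamma$ extended by bound variables whose types are expressions, so it is adapted. By (c), every such sort equals $\sigma E$. The typed translation is therefore defined, single-valued and equal to ours. ∎

## 5 Type Checking by Rewriting

For mechanical checking, [11] adds $\mathsf{pair}^\dagger$ to the target signature and replaces $\equiv$ by the equivalence $\equiv_R$ generated by the rules (2) and (3). By confluence, two terms are related by $\equiv_R$ exactly when they have a common reduct. Lemma 2 thus says that $\equiv$ and $\equiv_R$ agree on terms without $\mathsf{pair}^\dagger$. In particular, every derivation given by Theorem 9 is also a derivation in the system based on rewriting.

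## Conclusion

We have proved that the translation of Hondet and Blanqui preserves all judgements of PVS-Cert. The only information that must survive a reduction is whether a term is a set or an object, and this is checked on three rewrite rules. No step of the proof requires the intermediate terms of a conversion to be typable.

#### Perspectives

The grammar depends on the fact that functions neither take nor return sets, so polymorphism or type operators would call for a finer classification. Conservativity of the encoding and termination of its rewrite system on typed terms are separate questions, which we have not addressed.
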